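# Self-Enforcing Benchmark Targeting and the Gambler's Fallacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker wants her discounted future payoff to fall little short of the best of finitely many benchmarks, in every environment and after every history. Known rules achieve this. We ask whether she would follow such a rule if, in each period, she chose the action that minimizes her worst-case shortfall given her future behavior. A rule that depends only on past states and passes this test is called self-enforcing.

With finitely many states, bounded concave payoffs and constant benchmarks, there is always a self-enforcing rule with error $O(\sqrt{1-\delta})$, where $\delta$ is the discount factor. Now consider forecasting under the linear or the quadratic score, with the certain forecasts as benchmarks. Every self-enforcing rule whose error is below that of the best constant forecast commits the gambler's fallacy: at the end of some streak, it assigns probability zero to the state that has kept occurring. With two states, the smallest error of a self-enforcing rule as $\delta\to1$ is asymptotic to $2.229\ldots\times\sqrt{1-\delta}$ under the linear score and to $2\sqrt{1-\delta}$ under the quadratic score.

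*Keywords:* Consistent planning, minimax regret, experts, gambler's fallacy.

*JEL classification numbers:* C44, C73, D81

## 1 Introduction

This paper is about a decision maker who has no prior over her environment and no power to commit.

Would a retailer keep using an inventory rule if a different order today lowered her worst-case loss?

Would a forecaster keep predicting sun after a month of sunshine, if every scenario she fears begins with rain?

Schlag and Zapechelnyuk (2017), henceforth SZ, require that a decision rule's discounted future payoff be at most $\varepsilon$ below that of each benchmark, from every period on and along every sequence of states. They construct a rule with $\varepsilon$ of order $(1-\delta)^{1/3}$. They interpret their requirement as dynamic consistency, since a decision maker who is content with a guarantee of $\varepsilon$ never needs to abandon the rule.

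A decision maker who cares about this guarantee may also want to improve it. Following Strotz (1956), suppose that she controls only today's action and correctly anticipates her later ones. We call a rule *self-enforcing* if the action it prescribes always gives her the best guarantee. As in SZ, rules depend on past states and not on her own past actions, so she cannot discipline herself by threats.

Can a self-enforcing rule learn at all? The difficulty is that learning tilts future actions toward benchmarks that have done well. This exposes the decision maker to a reversal, so today she wants to lean the other way. We obtain three results.

First, learning is possible. Every problem with finitely many states, bounded concave payoffs and constant benchmarks has a self-enforcing rule with error $O(\sqrt{1-\delta})$ (Theorem 1).

Second, in forecasting under the linear or quadratic score, self-enforcing learning requires the gambler's fallacy. There must be a streak along which the decision maker predicts the recurring state well and then declares it impossible (Theorem 2). In particular, for a patient forecaster, none of the three rules for which SZ prove vanishing error is self-enforcing.

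Third, with two states we find the smallest error of a self-enforcing rule, including its leading constant (Theorem 3). Under the quadratic score, self-enforcement changes the exponent: the error rises from $O\big((1-\delta)\ln\frac1{1-\delta}\big)$ to about $2\sqrt{1-\delta}$.

**Related Literature.** Our solution concept is consistent planning (Strotz, 1956; Peleg and Yaari, 1973). Hayashi (2011) and Halpern and Leung (2016) study the dynamic inconsistency of minimax regret. The closest work on equilibria among regret-minimizing selves concerns stopping (Hayashi, 2009) and search (Auster and Che, 2025). We know of no such analysis of repeated decisions against benchmarks.

Without incentive constraints, the rate of SZ can already be improved. The fixed-share rule of Herbster and Warmuth (1998) has error $O\big(\sqrt{(1-\delta)\ln\frac{n}{1-\delta}}\big)$ with $n$ benchmarks, by Cesa-Bianchi et al. (2012, Corollary 1). Yang et al. (2026) bound discounted regret for many discount factors at once. This literature does not ask whether each period's action is a best reply.

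Our constructions use promised continuation values, as in Abreu et al. (1990), and equalize regret across states, as in Cover (1967). The differential equation behind Theorem 3 is of the Hermite type that Andoni and Panigrahy (2013) use for discounted regret with two experts. The incentive constraint supplies a new boundary condition for it.

The gambler's fallacy is usually attributed to mistaken beliefs (Tversky and Kahneman, 1971; Rabin, 2002). Here it arises from the conflict among successive selves. This complements SZ's strategic explanation of the recency effect.

## 2 Example

Take the Rain and Sun problem of SZ. Each day a forecaster announces a probability $a$ of Sun. She earns $a$ if Sun occurs and $1-a$ otherwise. One benchmark always announces 1, and the other always announces 0. Her regret against a benchmark is its discounted future payoff minus hers.

Fix her behavior from tomorrow on. Her worst-case regret then has the form $\alpha-a$ if today is sunny and $\beta+a$ if today is rainy. She therefore makes these two numbers equal, unless she reaches a corner first. Always announcing $1/2$ passes this test, but it has error $1/2$ however patient she is.

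Now take a stationary rule with bounded recall that announces $a=1$ once its memory is filled with Sun. Let $V$ be her worst-case regret at that point. It is positive, because under fair coin tosses the better benchmark in hindsight beats her in expectation. Another sunny day causes no regret and leaves her memory unchanged, so her worst case given Sun is at most $\delta V$. Hence all her worst cases begin with Rain, and she lowers $a$.

To keep her predicting Sun, a rule must make the future more dangerous after every sunny day. If the error is small, this cannot go on for long. But the accumulated danger can be removed only on a day when she is unable to move further toward Rain, that is, when she announces $a=0$.

For daily decisions at 5% annual interest, SZ guarantee an error of 4.3%. By Theorem 2, any self-enforcing rule with that guarantee has a history after which a sunny spell of between 23 and 313 days ends with a certain forecast of Rain.

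## 3 Self-Enforcing Benchmark Targeting

### 3.1 Model

A *decision problem* consists of:

- a convex compact action set $A\subset\mathbb R^d$ and a finite state set $\Omega$;
- a payoff $u:A\times\Omega\to[0,1]$, continuous and concave in the action;
- $n\ge2$ constant benchmarks $b_1,\dots,b_n\in A$.

In each period the decision maker acts and then observes the state. The sequence of states is arbitrary and unaffected by her actions. Her one-period regret against benchmark $i$ is
$$r_i(a,\omega)=u(b_i,\omega)-u(a,\omega).$$

A *history* $h$ is a finite sequence of states, and $h\omega$ denotes $h$ followed by $\omega$. A *rule* $p$ maps histories to actions. Fix $\delta\in(0,1)$. The worst-case regret against $i$ after $h$ is
$$V_i(h)=\max_{\omega_1,\omega_2,\dots}\ \sum_{t\ge0}\delta^t\,r_i\big(p(h\omega_1\cdots\omega_t),\omega_{t+1}\big).$$
It satisfies
$$V_i(h)=\max_\omega\big\{r_i(p(h),\omega)+\delta V_i(h\omega)\big\}.\tag{1}$$
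Put $V(h)=\max_iV_i(h)$. The rule has *error bound* $\varepsilon$ if $(1-\delta)V(h)\le\varepsilon$ for all $h$. This is Definition 1 of SZ.

If she takes action $a$ after $h$ and follows $p$ later, her worst-case regret is
$$L_h(a)=\max_{i,\omega}\big\{r_i(a,\omega)+\delta V_i(h\omega)\big\}.$$
By (1), $L_h(p(h))=V(h)$.

**Definition 1.** A rule $p$ is *self-enforcing* if $p(h)$ minimizes $L_h$ over $A$ for every history $h$.

The smallest error bound of a constant rule is
$$\varepsilon_0=\min_a\max_{i,\omega}r_i(a,\omega).$$

We single out two kinds of problem. In both, $A$ is the probability simplex in $\mathbb R^n$ and $b_i$ is the unit vector $e_i$.

- In the *experts problem*, $\Omega=\{0,1\}^n$ and $u(a,\omega)=a\cdot\omega$. The state records which of $n$ advisers were right.
- In a *forecasting problem*, $\Omega=\{1,\dots,n\}$. The payoff is either the *linear score* $u(a,j)=a_j$ or the *quadratic score* $u(a,j)=1-\frac12\|a-e_j\|_2^2$.

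### 3.2 Decision Rule

Our rule keeps a *promise* for each benchmark, which is an upper bound on the worst-case regret against it. One benchmark with the largest promise is *designated*. Its promise is kept exactly: some future really produces that much regret. The rule moves among three phases.

*Learning.* For about $1/\sqrt{1-\delta}$ periods, she follows a standard low-regret rule. The designated promise is updated so that every state is a worst case. She is then willing to take any action that is optimal under some belief. Meanwhile the designated promise may grow.

*Betting.* She takes the best action for one state, chosen to favor the designated benchmark. If the bet fails, the designated promise is reduced and learning resumes. While her bets succeed, the other promises rise until all are equal.

*Hedging.* With equal promises, she takes a one-period minimax-regret action. All promises fall together until learning can resume.

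Appendix A.2 defines the rule precisely and proves the following result.

**Theorem 1.** *For every decision problem there is a constant $C$ such that, for every $\delta\in(0,1)$, some self-enforcing rule has error bound*
$$C\sqrt{(1-\delta)\ln n}.$$
*In the experts problem, $C$ can be chosen independently of $n$.*

The length $K$ of the learning phase balances two costs. A failed bet once every $K$ periods adds about $1/K$ to the error. The growth of the designated promise adds about $(1-\delta)K$. The smallest total is $2\sqrt{1-\delta}$. We next show that, in forecasting, every self-enforcing rule that learns faces a trade-off of this kind.

## 4 The Role of the Gambler's Fallacy

In a forecasting problem, let $c$ be the smallest regret against benchmark $j$ when state $j$ occurs and was given probability zero. Under the linear score, $\varepsilon_0=\frac{n-1}{n}$ and $c=1$. Under the quadratic score, $\varepsilon_0=\frac{n-1}{2n}$ and $c=\frac{n}{2(n-1)}$. In both cases $\varepsilon_0\le c\le1$.

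**Theorem 2.** *In a forecasting problem, let a self-enforcing rule have error bound $\varepsilon<\varepsilon_0$. Then there are a history $h$, a state $j$ and an integer $T$ with*
$$\max\Big\{1,\frac c\varepsilon-1\Big\}\le T\le\frac{\varepsilon}{1-\delta}$$
*such that, if $j$ occurs in each of the $T$ periods after $h$:*

*(i) the rule gives $j$ positive probability in each of these periods, and its discounted average payoff over them is at least $1-\varepsilon$;*

*(ii) in the next period, the rule gives $j$ probability zero.*

*Moreover, $\varepsilon\ge2\sqrt{c(1-\delta)}-2(1-\delta)$.*

See Appendix A.3 for the proof.

A smaller error thus forces a longer streak before the reversal. The theorem applies to all rules, with no assumption of stationarity, monotonicity or bounded recall. In particular, a rule that always gives every benchmark positive weight cannot both be self-enforcing and improve on $\varepsilon_0$. This covers fixed share and the logistic rules of SZ.

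With two states we can determine the optimum asymptotically. For $z>0$ let
$$g(z)=\frac{e^{-z^2}}{4\int_0^ze^{-x^2}dx},\qquad \kappa=\min_{z>0}\Big\{z+g(z)+\frac1{g(z)}\Big\}.$$
Numerically, $\kappa\approx2.229$, attained near $z=0.219$.

**Theorem 3.** *In a forecasting problem with two states, let $\varepsilon^*(\delta)$ be the infimum of the error bounds of self-enforcing rules. Then*
$$\lim_{\delta\to1}\frac{\varepsilon^*(\delta)}{\sqrt{1-\delta}}=\begin{cases}2&\text{under the quadratic score,}\\ \kappa&\text{under the linear score.}\end{cases}$$

See Appendix A.4 for the proof.

The three terms of $\kappa$ are regrets in units of $1/\sqrt{1-\delta}$. When the forecaster has just become certain of Sun, the least she can be promised against the Sun benchmark is $g(z)$. Her promise against the Rain benchmark is then larger by $z$. It grows by a further $1/g(z)$ before she can afford a losing bet on Rain.

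Under the quadratic score, fixed share has error $O\big((1-\delta)\ln\frac1{1-\delta}\big)$ (Lemma 2). The leading term in Theorem 3 is then entirely the cost of self-enforcement.

## 5 Extensions

**Approximate best replies.** The fallacy does not depend on exact optimization. It persists when each self ignores gains up to a fixed fraction $\xi$ of the one-period payoff range.

**Proposition 1.** *Consider two states and the linear score. Suppose that $L_h(p(h))\le\min_aL_h(a)+\xi$ for all $h$, and that $p$ has error bound $\varepsilon<\frac12-2\xi$. Then, along some streak, the probability given to the recurring state falls from above $\xi$ to at most $\xi$. Moreover,*
$$\varepsilon\ge2\sqrt{(1-\xi)(1-2\xi)(1-\delta)}-2(1-\delta).$$

See Appendix A.5 for the proof.

**Self-punishment.** Our lower bounds do depend on rules ignoring the decision maker's own past actions. The best constant rule is self-enforcing (Appendix A.2). If past actions could be used, a threat of permanent reversion to it would sustain any rule with error bound at most $\varepsilon_0$. After a single deviation, however, the decision maker would never learn again.

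## 6 Conclusion

Dynamic benchmark targeting with constant benchmarks is compatible with exact optimization by every self. In forecasting, this compatibility has an observable consequence: a decision maker who learns must sometimes bet against a streak.

Two questions remain open. One is whether Theorem 1 extends to arbitrary history-dependent benchmarks. The other is the leading constant with more than two states. For the quadratic score, our proofs place it between $\sqrt{2n/(n-1)}$ and $2$.

## Appendix A. Proofs

Throughout, $\rho=1-\delta$. An action is a *best reply* to a belief over states if it maximizes expected $u$ under that belief.

### A.1 Two Lemmas

Given a rule $p$, attach to each history a vector of promises $w(h)\in\mathbb R^n$ and a set $E(h)$ of benchmarks. Call a pair $(i,\omega)$ *tight* at $h$ if $i\in E(h)\cap E(h\omega)$ and
$$w_i(h)=r_i(p(h),\omega)+\delta w_i(h\omega).$$

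**Lemma 1.** *Suppose that the promises are uniformly bounded and that at every $h$:*

*(a) $w_i(h)\ge r_i(p(h),\omega)+\delta w_i(h\omega)$ for all $i$ and $\omega$;*

*(b) every $i\in E(h)$ belongs to a tight pair;*

*(c) there is a distribution $\pi$ on tight pairs $(i,\omega)$ with $w_i(h)=\max_kw_k(h)$, such that $p(h)$ is a best reply to the induced belief over states.*

*Then $V_i\le w_i$ for all $i$, and $p$ is self-enforcing. The first conclusion needs only boundedness and (a).*

*Proof.* Iterating (a) gives $V_i\le w_i$. Following tight pairs forever gives $V_i(h)=w_i(h)$ for $i\in E(h)$. Hence, for every action $a$,
$$L_h(a)\ge\mathbb E_\pi[r_i(a,\omega)+\delta w_i(h\omega)]\ge\mathbb E_\pi[r_i(p(h),\omega)+\delta w_i(h\omega)]=\max_kw_k(h)\ge L_h(p(h)).\qquad\square$$

Call a rule $q$ *$(B,\gamma)$-safe* if there are numbers $s_i(h)\in[0,B]$ with
$$s_i(h)\ge r_i(q(h),\omega)-\gamma+s_i(h\omega)\quad\text{for all }i,h,\omega.\tag{2}$$
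The promises $s_i+\gamma/\rho$ then satisfy (a), so $q$ has error bound $\gamma+\rho B$.

The next lemma uses standard constructions. Part (i) combines polynomial weights (Cesa-Bianchi and Lugosi, 2003) with truncation at zero (Tammelin, 2014). Part (ii) is fixed share.

**Lemma 2.** *(i) For every $\gamma\in(0,1]$, every decision problem has a $(4e\ln n/\gamma,\ \gamma)$-safe rule.*

*(ii) Forecasting under the quadratic score has a $(2\ln(n/\rho),\ 2\ln(1/\delta))$-safe rule.*

*In both cases, every action of the rule can be taken to be a best reply to some belief.*

*Proof.* (i) Let $\ell=1+2\ln n$ and $B=4e\ln n/\gamma$, and let $\|\cdot\|$ be the $\ell$-norm. Start from $R=0\in\mathbb R^n$. Play the average of the benchmarks with weights proportional to $R_i^{\ell-1}$, using any weights if $R=0$. Update by $R_i'=\max\{0,R_i+r_i-\gamma\}$.

Concavity gives $\sum_iR_i^{\ell-1}r_i\le0$. Also $\sum_iR_i^{\ell-1}\ge\|R\|^{\ell-1}$. We use the standard inequality, valid for $\ell\ge2$ and $R\ge0$,
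$$\|R+y\|^2\le\|R\|^2+2\|R\|^{2-\ell}\sum_iR_i^{\ell-1}y_i+(\ell-1)\|y\|^2,$$
where the middle term is zero at $R=0$. For $y_i=r_i-\gamma$ we have $\|y\|^2\le4n^{2/\ell}\le4e$, so
$$\|R'\|^2\le\|R\|^2-2\gamma\|R\|+2\gamma B.$$
The right side is convex in $\|R\|$ and is at most $B^2$ at both $\|R\|=0$ and $\|R\|=B$. Thus $\|R\|\le B$ always, and $s_i=B-R_i$ satisfies (2).

(ii) The Hessian of $u$ is $-I$ and $\|\nabla u\|_2^2\le2$, so $e^{u/2}$ is concave on $A$. Start from the uniform forecast $x$, play $x$, and update by
$$x_i'=\frac\rho n+\delta\,\frac{x_ie^{u(b_i,\omega)/2}}{\sum_kx_ke^{u(b_k,\omega)/2}}.$$
The denominator is at most $e^{u(x,\omega)/2}$, so $x_i'\ge\max\{\rho/n,\ \delta x_ie^{r_i(x,\omega)/2}\}$. Take $s_i=-2\ln x_i$.

For the last claim, consider the actions that are at least as good as $q(h)$ in every state. Replace $q(h)$ by one of them that maximizes the sum of payoffs over states, and leave $s$ unchanged. This preserves (2). The new payoff vector lies on the boundary of the convex set $\{y:y\le u(a,\cdot)\text{ for some }a\in A\}$. A supporting hyperplane there has a nonnegative normal, which gives the belief. $\square$

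### A.2 Proof of Theorem 1

*Step 1: The one-period problem.* Benchmarks with identical payoffs in all states have identical regrets, so we may merge them. Let $\Delta>0$ be a lower bound on all nonzero differences $|u(b_i,\omega)-u(b_j,\omega)|$.

By the minimax theorem there are an action $a^*$ and a belief $\pi^*$, with support $\Omega^*$, such that $a^*$ is a best reply to $\pi^*$ and
$$\max_ir_i(a^*,\omega)\le\varepsilon_0\quad\text{for all }\omega,\text{ with equality on }\Omega^*.$$
For each $\omega\in\Omega^*$, list all states in some order that begins with $\omega$. Let $\iota(\omega)$ be the benchmark whose payoffs along this list are lexicographically greatest. Then $r_{\iota(\omega)}(a^*,\omega)=\varepsilon_0$. Put $J=\iota(\Omega^*)$, and extend $\iota$ arbitrarily to a map $\Omega\to J$.

Lemma 1, with $w_i=\varepsilon_0/\rho$ and $E=J$, shows that always playing $a^*$ is self-enforcing and has error bound $\varepsilon_0\le1$. This proves the theorem if $\varepsilon_0\le0$. It also covers all $\delta$ for which $\rho\ln n$ exceeds a fixed positive threshold. So assume that $\varepsilon_0>0$ and that $\rho\ln n$ is small.

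For each $i\in J$, fix a list $\sigma_1,\sigma_2,\dots$ that selected $i$. For $j\ne i$, let $k(j)$ be the first position at which the payoffs of $i$ and $j$ differ. In state $\sigma_{k(j)}$, benchmark $i$ earns at least $\Delta$ more than $j$.

*Step 2: The rule.* Let $q$ be a $(B,\gamma)$-safe rule from Lemma 2. It is fed only the states that occur in learning periods, and $s_j$ denotes its current number in (2). Set
$$K=\lceil\rho^{-1/2}\rceil,\qquad F_t=\frac\gamma\rho+\frac{\delta^{K-t}}{1-\delta^{K+1}}\quad(0\le t\le K),\qquad M=F_0+2B.$$
Then
$$F_t=\gamma+\delta F_{t+1}\quad(t<K),\qquad F_K\ge1+\delta F_0.\tag{3}$$
We define each phase and check conditions (a)–(c) of Lemma 1 for it. Primes denote next-period values.

**Learning.** There is a designated benchmark $i\in J$, a counter $t$ that starts at 0, and $E=\{i\}$. The promises satisfy
$$w_j=F_t+s_j\quad(j\ne i),\qquad w_i\ge F_t+s_i+B.\tag{4}$$
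In particular, $w_i$ is a largest promise. The rule starts in this phase, with any $i\in J$ and $w_i=M$.

While $t<K$, play the action of $q$, raise $t$ by one, and set $w_i'=(w_i-r_i)/\delta$. The other promises are given by (4). By (2) and (3), condition (a) holds and the inequality in (4) is preserved. Every pair $(i,\omega)$ is tight, since $i$ also belongs to $E$ in the phases that can follow. The action is a best reply to some belief, so (b) and (c) hold. When the counter reaches $K$, move to betting.

**Betting.** If all promises are equal and at least $M+1$, move to hedging at once. Otherwise keep $E=\{i\}$. Let $k$ be the largest value of $k(j)$ among the $j$ with $w_j<w_i$, or $k=1$ if there is no such $j$. Play a best reply to the state $\sigma_k$.

- If $\sigma_k$ occurs, remain in this phase with
$$w_i'=\frac{w_i-r_i}\delta,\qquad w_j'=\min\Big\{w_i',\frac{w_j-r_j}\delta\Big\}.$$
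- If another state occurs, start a new learning phase with $w_i'=F_0+s_i+B$ and $w_j'=F_0+s_j$.

In the first case, (a) is immediate and $w_i$ remains a largest promise. All regrets are nonpositive, so no promise falls. Hence $w_j\ge F_K+s_j$ and $w_i\ge F_K+s_i+B$ throughout the phase. Together with (3), this gives (a) in the second case. The pair $(i,\sigma_k)$ is tight, which gives (b) and (c).

**Hedging.** All promises equal some $W\ge M+1$, and $E=J$. Play $a^*$ and let $W'=(W-\varepsilon_0)/\delta$, so that $W'\ge M$.

- If $W'\ge M+1$, remain in this phase with all promises equal to $W'$.
- Otherwise start a learning phase. Designate $\iota(\omega)$, where $\omega$ is the realized state, and give it the promise $W'$. Give each other benchmark $j$ the promise $F_0+s_j\le W'$. Then (4) holds.

Condition (a) holds because all regrets are at most $\varepsilon_0$. The pairs $(\iota(\omega),\omega)$ with $\omega\in\Omega^*$ are tight. This gives (b), and weighting these pairs by $\pi^*$ gives (c).

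*Step 3: The size of the promises.* All promises are nonnegative. Each learning phase starts with promises at most $M+1$, so up to its end they are at most
$$W_1=\delta^{-K}(M+1+K).$$
Since $1-\delta^{K+1}\ge(K+1)\rho\delta^K$, we have $\rho F_0\le\gamma+\sqrt\rho$. Therefore
$$\rho W_1\le\delta^{-K}\big(\gamma+2\rho B+2\sqrt\rho+2\rho\big).\tag{5}$$

During successful betting, the gaps $G_j=w_i-w_j$ obey
$$G_j'=\max\Big\{0,\ \frac{G_j-u(b_i,\sigma_k)+u(b_j,\sigma_k)}\delta\Big\}.$$
A zero gap with $k(j)\ge k$ stays zero, so $k$ never rises. The periods with some positive gap therefore form at most $|\Omega|$ blocks, on each of which $k$ is constant.

Consider a block that starts with $w_i=W$, so that all gaps are at most $W$. Put $S_t=(1-\delta^t)/\rho$. If the block is still running after $t$ periods, then some $j$ with $k(j)=k$ has $0<\delta^tG_j\le W-\Delta S_t$. Hence $S_t<W/\Delta$ and $\delta^t>1-\rho W/\Delta$.

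Let $\beta=\max_au(a,\sigma_k)-u(b_i,\sigma_k)\in[0,1]$. After $t+1$ periods of the block, $\delta^{t+1}w_i=W+\beta S_{t+1}$. So, provided $\rho W<\Delta$, all promises up to the end of the block are at most
$$\frac{W+\beta(1+W/\Delta)}{\delta(1-\rho W/\Delta)}.\tag{6}$$
A bet made with equal promises leads to promises at most $(M+2)/\delta\le W_1$. Hedging does not raise promises as long as $\rho W\le\varepsilon_0$.

Now use Lemma 2(i) with $\gamma=\sqrt{\rho\ln n}$. For small $\gamma$, (5) bounds $\rho W_1$ by an absolute multiple of $\gamma$. Applying (6) at most $|\Omega|$ times bounds all promises by $C\gamma/\rho$. Both provisos hold once $\gamma$ is below a threshold that depends only on the problem. Lemma 1 gives the first claim.

In the experts problem, take $a^*$ uniform and $\pi^*$ uniform on the unit vectors. Then $\varepsilon_0\ge\frac12$ and $\Delta=1$, and there is at most one block, with $\beta=0$. So the constant and the threshold are absolute. ∎

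### A.3 Proof of Theorem 2

Let $\underline V$ and $\overline V$ be the infimum and supremum of $V_j(h)$ over all $j$ and $h$. In a forecasting problem $r_j(a,j)\ge0$, so $\underline V\ge0$.

**Lemma 3.** *Let $p$ be self-enforcing in a forecasting problem. Suppose that $V_j(h)\le\underline V+\zeta$ and $D:=V(h)-V_j(h)>0$. Let $h_t$ be $h$ followed by $t$ occurrences of $j$. Let $T$ be the first $t\ge0$ at which $p(h_t)$ gives $j$ probability zero. Then $T$ is finite,*
$$\overline V\ge\underline V+D+T,\qquad\text{and}\qquad T+1\ge\frac{c-\zeta}{\rho(\underline V+c)}.\tag{7}$$

*Proof.* Put $D_t=V(h_t)-V_j(h_t)$. Suppose that $D_t>0$ and that $a=p(h_t)$ has $a_j>0$. A small move from $a$ in the direction $(\frac1n,\dots,\frac1n)-e_j$ is feasible. It raises the payoff in every state other than $j$, at rate $1/n$ under the linear score and at rate $a_j$ under the quadratic score.

Since $a$ minimizes $L_{h_t}$, the maximum defining $L_{h_t}(a)$ must therefore be attained at state $j$, by some benchmark $i$. As $D_t>0$, we have $i\ne j$. Hence, using (1),
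$$\delta V_i(h_{t+1})=V(h_t)+u(a,j),\qquad \delta V_j(h_{t+1})\le V_j(h_t)-1+u(a,j).$$
So $\delta D_{t+1}\ge D_t+1$. By induction, $D_t\ge D+t$ for all $t\le T$. Since $D_t\le\overline V-\underline V$, the time $T$ is finite and the first inequality in (7) holds.

Along the streak, all regrets against $j$ are nonnegative, and the one at $h_T$ is at least $c$. Therefore
$$\underline V+\zeta\ge V_j(h)\ge\delta^Tc+\delta^{T+1}\underline V.\tag{8}$$
The right side is at least $(1-\rho(T+1))(c+\underline V)$, which gives the second inequality. $\square$

To prove the theorem, take $0<\zeta<\min\{\rho,\varepsilon_0-\varepsilon\}$, and choose $h$ and $j$ with $V_j(h)\le\underline V+\zeta$. By (1) and the definition of $\varepsilon_0$, we have $V(h)\ge\varepsilon_0+\delta\underline V$. Since $\rho\underline V\le\varepsilon$,
$$D\ge\varepsilon_0-\varepsilon-\zeta>0.\tag{9}$$
So Lemma 3 applies. The definition of $T$ gives (ii) and the first part of (i).

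If $T=0$, then (8) gives $\varepsilon\ge\rho\underline V\ge c-\zeta\ge\varepsilon_0-\zeta$, a contradiction. Thus $T\ge1$. The first inequality in (7) now gives $T\le\varepsilon/\rho$ and $\rho(\underline V+1)\le\varepsilon$. The second then gives $T+1\ge(c-\zeta)/\varepsilon$. As $T$ is an integer, $T+1\ge c/\varepsilon$ when $\zeta$ is small enough.

For the payoff claim in (i), iterating (1) gives
$$\sum_{t<T}\delta^t\big(1-u(p(h_t),j)\big)\le V_j(h)-\delta^T\underline V\le\zeta+(1-\delta^T)\underline V.$$
Divide by $\sum_{t<T}\delta^t\ge1$. The discounted average of $1-u$ is at most $\zeta+\rho\underline V\le\varepsilon$.

Finally, combine the inequalities in (7) and let $\zeta\to0$:
$$\overline V\ge\underline V-1+\frac{c}{\rho(\underline V+c)}\ge2\sqrt{c/\rho}-1-c.\tag{10}$$
Multiplying by $\rho$ gives the last claim. ∎

### A.4 Proof of Theorem 3

With two states, $c=1$ under both scores.

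**Quadratic score.** The lower bound follows from Theorem 2. For the upper bound, use the rule of A.2 with the safe rule of Lemma 2(ii). By (5), $\rho W_1\le(2+o(1))\sqrt\rho$. Each betting phase has at most one block, with $\beta=0$ and $\Delta=1$, so (6) adds only a factor $1+o(1)$. This argument works for every fixed $n$.

**Linear score.** Write $\tau=\sqrt\rho$. Let $a$ denote the probability given to state 1. Let $d=1$ in state 1 and $d=-1$ in state 2. Then $r_1=(1-a)d$ and $r_2=-ad$.

*Step 1: A potential.* Fix $z>0$, and write $g=g(z)$ and $I(x)=\int_0^xe^{-s^2}ds$. Define
$$\phi(x)=\begin{cases}\dfrac{e^{-x^2}+2xI(x)}{4I(z)},&|x|\le z,\\[2mm] g+|x|/2,&|x|\ge z.\end{cases}$$
On $[-z,z]$ we have $\phi'(x)=I(x)/(2I(z))$. So $\phi$ is even and convex, $\phi'$ is Lipschitz, $|\phi'|\le\frac12$, and $\phi(x)\ge g+|x|/2$.

For $y\in\mathbb R^2$ put $x=y_2-y_1$ and
$$\Phi(y)=\frac{y_1+y_2}2-\phi(x).$$
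Then $\Phi$ is nondecreasing in each coordinate, and $\Phi(y)\le\min y-g$, with equality if $|x|\ge z$.

Let $y'=(y-\tau r)/\delta$, where $r=(r_1,r_2)$. Then $x'=(x+\tau d)/\delta$ and
$$\delta\Phi(y')=\Phi(y)+\tau d\big(a-\tfrac12-\phi'(x)\big)-\Lambda,\qquad \Lambda:=\delta\phi(x')-\phi(x)-\tau d\phi'(x).\tag{11}$$
Uniformly for bounded $x$, we have $x'-x=\tau d+\tau^2x+O(\tau^3)$. Taylor's formula gives
$$\Lambda=\int_x^{x'}(x'-s)\phi''(s)\,ds-\tau^2\big(\phi(x)-x\phi'(x)\big)+O(\tau^3).$$
The function $\phi-x\phi'$ is Lipschitz. It equals $\phi''/2$ on $(-z,z)$. Outside $[-z,z]$ it equals $g$, while $\phi''=0$. Hence, for small $\tau$,
$$\Lambda\le O(\tau^3)\ \text{ always},\qquad |\Lambda|=O(\tau^3)\ \text{ if }|x|\le z-2\tau,\qquad \Lambda=-\tau^2g\ \text{ if }|x|\ge z+2\tau.\tag{12}$$
The last equality follows directly from the definition of $\Lambda$.

*Step 2: Lower bound.* Take a sequence $\delta\to1$ and self-enforcing rules with $\tau\overline V\to\lambda<\infty$. We must show that $\lambda\ge\kappa$. Pass to a subsequence along which $\tau\underline V\to\mu$. By (10), $\mu>0$. The function $g(\cdot)$ decreases continuously from $\infty$ to $0$. Fix any $z$ with $g(z)>\mu$.

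Write $y(h)=\tau(V_1(h),V_2(h))$ and $\theta=\inf_h\Phi(y(h))$. Then $\theta\le\tau\underline V-g$, so $\theta$ is eventually negative and bounded away from zero. Choose $h$ with $\Phi(y(h))\le\theta+\tau^3$. By symmetry, assume that its gap $x$ is nonnegative.

Suppose that $x\le z-2\tau$. By (1), $y(h\omega)\le(y(h)-\tau r)/\delta$ in both coordinates. Use the monotonicity of $\Phi$, average (11) over $d=\pm1$, and apply (12). This gives
$$\delta\theta\le\Phi(y(h))+O(\tau^3)\le\theta+O(\tau^3).$$
So $-\theta\le O(\tau)$, which is impossible for small $\tau$.

Thus $x>z-2\tau$, and so $\phi(x)\le g+x/2+O(\tau^2)$. It follows that
$$\tau V_1(h)-g-O(\tau^2)\le\Phi(y(h))\le\tau\underline V-g+\tau^3.$$
Lemma 3 therefore applies with $j=1$, $\zeta=O(\tau)$ and $D>z/\tau-2$. Multiplying (7) by $\tau$ and passing to the limit yields $\lambda\ge\mu+z+1/\mu$. Letting $z$ increase to $g^{-1}(\mu)$ gives $\lambda\ge\kappa$.

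*Step 3: Upper bound.* Let $z$ attain $\kappa$, and fix $\eta>0$. Define
$$Y=\kappa+3\eta,\qquad Y_0=g+\eta+z,\qquad \chi(x)=g\max\{0,|x|-z-\eta\}.$$
We work with scaled promises $y=\tau w$. Call $y$ *funded* if $\Phi(y)\ge\eta+\tau\chi(x)$. For small $\tau$, the following facts hold.

(F1) If $y$ is funded, $\max y<Y$ and $a=\frac12+\phi'(x)$, then $y'=(y-\tau r)/\delta$ is funded.

Indeed, funded vectors are positive, so $|x|<Y$. By (11), it suffices to show that
$$\tau^2\eta-\Lambda-\tau\big(\delta\chi(x')-\chi(x)\big)\ge0.$$
If $|x|<z+2\tau$, both values of $\chi$ vanish and $\Lambda\le O(\tau^3)$. Otherwise $-\Lambda=\tau^2g$, while $\delta\chi(x')-\chi(x)\le g\tau+O(\tau^2)$. In both cases the left side is at least $\tau^2\eta-O(\tau^3)$.

(F2) If $y$ is funded and $\max y\ge Y$, then $\min y\ge g+\eta+\tau$.

If $\chi(x)\ge1$, this follows from $\Phi(y)\le\min y-g$. Otherwise $|x|<z+\eta+1/g$, so $\min y>g+2\eta$.

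(F3) If $|x|\le z$, $\min y\ge g+\eta$ and $\max y\ge Y_0$, then $y$ is funded.

Here $\chi(x)=0$, and symmetry and monotonicity give $\Phi(y)\ge\Phi(g+\eta,Y_0)=\eta$.

Start from $y=(Y_0,Y_0)$, keep $E=\{1,2\}$ throughout, and use the following rule.

- *Learning*, when $\max y<Y$. Play $a=\frac12+\phi'(x)$ and set $y'=(y-\tau r)/\delta$.
- *Betting*, when $y_2\ge Y$ and $y_2>y_1$. Play $a=0$. In state 2, set $y_2'=y_2/\delta$ and $y_1'=\min\{y_2',(y_1+\tau)/\delta\}$. In state 1, set $y_1'=(y_1-\tau)/\delta$ and $y_2'=\max\{y_1',Y_0\}$. The case $y_1\ge Y$, $y_1>y_2$ is symmetric.
- *Hedging*, when $y_1=y_2\ge Y$. Play $a=\frac12$ and set both promises to $(y_1-\tau/2)/\delta$.

We claim that every learning period starts with a funded vector, and every betting period with $\min y\ge g+\eta+\tau$. The initial vector is funded by (F3). Learning leads to funded vectors by (F1). Hedging and failed bets lead to funded vectors by (F3). A funded vector that calls for betting has the stated minimum by (F2). A successful bet leads to betting or hedging and does not lower the minimum. This proves the claim by induction.

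Condition (a) of Lemma 1 follows from the update formulas. For (b) and (c):

- In learning, all pairs are tight, and every action is a best reply to the uniform belief.
- In betting and hedging, the pairs $(1,1)$ and $(2,2)$ are tight. For (c), put all weight on the pair with the larger promise when betting, and equal weights on both when hedging.

It remains to bound the promises. A failed bet leads either to equal promises or to $\max y=Y_0<Y$. So a run of bets can start only after a learning period, with $\max y\le(Y+\tau)/\delta$. By (6), with $\beta=0$ and $\Delta=1$, successful bets keep $\max y\le Y+O(\tau)$. For small $\tau$, neither a failed bet nor hedging raises $\max y$.

By Lemma 1 the rule is self-enforcing, with error bound $\tau(\kappa+3\eta+O(\tau))$. As $\eta$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Proposition 1

Take $0<\zeta<\frac12-2\xi-\varepsilon$, and choose $h$ and $j$ with $V_j(h)\le\underline V+\zeta$. Define $h_t$ and $D_t$ as in Lemma 3. Inequality (9) does not use self-enforcement, so $D_0>2\xi$. Let $T$ be the first $t$ at which $p(h_t)$ gives $j$ probability at most $\xi$.

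For $t<T$, write $L_{h_t}(a)=\max\{\alpha-a_j,\beta+a_j\}$, where the first term is the worst case given state $j$. At $a=p(h_t)$ this term is at least $V(h_t)-2\xi$. Otherwise, lowering $a_j$ by slightly more than $\xi$ would gain more than $\xi$.

If $D_t>2\xi$, that term is attained by the benchmark other than $j$. The computation in Lemma 3 then gives $\delta D_{t+1}\ge D_t+1-2\xi$. By induction, $T$ is finite and
$$\overline V\ge\underline V+(1-2\xi)T.$$

Inequality (8) holds with $c=1-\xi$. As before, it rules out $T=0$ and gives the second inequality in (7). Combining the two bounds and letting $\zeta\to0$ yields
$$\overline V\ge2\sqrt{(1-\xi)(1-2\xi)/\rho}-2.$$
Multiplying by $\rho$ completes the proof. ∎
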